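# Common Confounders and Instrument Exogeneity: A Short Proof of Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tien (2023) shows that instruments which are exogenous only given an unobserved confounder can still identify causal effects, once we condition on an index that makes them independent of complete proxies. His argument recovers a conditional density of the confounder. We give a shorter proof, which applies proxy completeness once, to the conditional mean of a single bounded residual. It yields his identification theorem for the linearly separable model with no densities, and with bounded completeness of the proxies in place of $\mathcal L_2$-completeness. The same step handles a monotone first stage when the two disturbances are jointly exogenous. This requirement is absent from the original statement, and a Gaussian example shows that identification fails without it.

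**Keywords:** Instrumental Variables, Proxy Variables, Bounded Completeness, Control Function

## 1 Introduction

An instrument $Z$ may be credible only after conditioning on a variable $U$ that nobody observes. Tien (2023) offers a remedy when proxies $W$ for $U$ are available: find an index $T=\tau(Z)$ given which $Z$ and $W$ are independent, and condition on $T$ instead. His main result is that such an index restores point identification. We take as the main theorem its statement for the linearly separable model, his Theorem 1, together with the claim that any index found from the proxies in this way may be used. We also treat the companion results for a monotone first stage, his Theorems 2 and 3. His estimation theory is outside our scope.

The difficulty is to pass from a property of $W$ to a property of $U$. Once $U\perp\!\!\!\perp Z\mid T$ is known, Tien's remaining calculation is brief. To get there, he expands $f_{W|Z}$ as a mixture in two ways, reverses the mixing kernel by Bayes' rule, and applies completeness for each $z$ to the ratio $(f_{U|Z=z}-f_{U|T=\tau(z)})/f_U$. This requires the densities to exist and the ratio to be square integrable. The earlier control function argument of Nagasawa (2018) also inverts the mixture, and assumes that the corresponding density ratio is bounded. More recently, Jung (2026) identifies the effect of a binary treatment by balancing a held-out proxy, with an injectivity condition imposed directly on latent distributions.

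We avoid the distribution of $U$ altogether. A bounded function of $Z$, centred given $T$, has mean zero given $W$. By completeness it has mean zero given $U$, so it is orthogonal to the outcome disturbance. One choice of this function finishes the proof.

The ingredients are familiar. Our residual is a nonlinear counterpart of the orthogonalised instrument in Section 5.2 of Tien (2023), whose Section 6 also compares null spaces of conditional expectations given $U$ and $W$. Applying completeness to a centred conditional expectation is the device behind the theorems of Basu (1955) and Bahadur (1957). Florens, Mouchart and Rolin (1990) develop the interplay of completeness and conditional independence under the name of strong identification. The final steps are those of Newey and Powell (2003) in the separable model and Imbens and Newey (2009) in the monotone model, and we write both out. Our contributions are the short route to Tien's theorem and the correction of its monotone companion.

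## 2 Setup

We observe a real outcome $Y$ and random vectors $A$ (treatment), $Z$ (instruments) and $W$ (proxies). The confounder $U$ is latent. The control variable $T=\tau(Z)$ is a measurable function of $Z$ with values in a standard Borel space. Equalities between random variables hold almost surely, and $P_X$ denotes the law of $X$.

**Assumption 2.1** (Common confounding).

1. Consistency and exclusion: the potential outcomes $Y(a)$ do not depend on the value assigned to the instrument, and $Y=Y(A)$.
2. Proxies
   - (a) Exogeneity: $W\perp\!\!\!\perp Z\mid U$.
   - (b) Bounded completeness: if $g$ is bounded and $\mathbb E[g(U)\mid W]=0$, then $g(U)=0$.
3. Control variable: at least one of the following holds.
   - (a) Observable condition: $W\perp\!\!\!\perp Z\mid T$.
   - (b) Index sufficiency: $U\perp\!\!\!\perp Z\mid T$.

Tien imposes 2.1.2b for all square-integrable $g$, which is stronger. He states his theorems under 2.1.3b and selects $T$ by 2.1.3a. We cover both conditions.

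For a $\sigma$-finite base measure $\mu_A$ and a contrast function $\pi$, the target is
$$
\theta_0:=\int \mathbb E[Y(a)]\,\pi(a)\,d\mu_A(a).
$$
So that the regressions and the target exist, we take $\mathbb E|Y|$ and $\int\mathbb E|Y(a)|\,|\pi(a)|\,d\mu_A(a)$ to be finite.

## 3 Replacing the Confounder by a Control Variable

Everything rests on the following lemma. Proofs are collected in Section 7.

**Lemma 1.** *Let Assumptions 2.1.2 and 2.1.3 hold. For every integrable random variable $X$,*
$$
\mathbb E[X\mid Z,U]=\mathbb E[X\mid U]\quad\Longrightarrow\quad \mathbb E[X\mid Z]=\mathbb E[X\mid T].
$$

The separable model needs only the case where $X$ is the outcome disturbance. For the monotone model, let $\xi$ be any random element and take $X=\mathbf 1\{\xi\in B\}$ for measurable $B$. Since $T$ is a function of $Z$, the lemma gives
$$
\xi\perp\!\!\!\perp Z\mid U\quad\Longrightarrow\quad \xi\perp\!\!\!\perp Z\mid T. \tag{3.1}
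$$
The choices $\xi=W$ and $\xi=U$ show that 2.1.3a and 2.1.3b are equivalent. Thus Tien's Lemmas 1 and 2 are by-products of the argument.

## 4 Point Identification

### 4.1 Linearly separable outcome model

**Assumption 4.1** (Separability and relevance).

1. $Y(a)=k_0(a)+\varepsilon$, where $k_0\in\mathcal L_2(A)$ and $\mathbb E[\varepsilon\mid Z,U]=\mathbb E[\varepsilon\mid U]$.
2. If $g\in\mathcal L_2(A,T)$ and $\mathbb E[g(A,T)\mid Z]=0$, then $g(A,T)=0$.

**Theorem 1** (Identification under separability; Tien's Theorem 1). *Let Assumptions 2.1 and 4.1 hold, and put $h_0(a,t):=k_0(a)+\mathbb E[\varepsilon\mid T=t]$. Every $h\in\mathcal L_2(A,T)$ with $\mathbb E[Y\mid Z]=\mathbb E[h(A,T)\mid Z]$ satisfies $h(A,T)=h_0(A,T)$. Moreover,*
$$
\theta_0=\iint h_0(a,t)\,\pi(a)\,d\mu_A(a)\,dP_T(t). \tag{4.1}
$$

Assumptions 2.1.3a and 4.1.2 involve only the law of the observables, so the theorem applies to any index selected by these two conditions.

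The solution $h$ is determined up to $P_{A,T}$-null sets, whereas (4.1) integrates against a product measure. Like Tien's proof, the formula uses the representative $h_0$. It holds for every representative under the following condition, taken with $C=T$.

**Definition 4.1** (Common support). The pair $(A,C)$ has *common support* if every $P_{A,C}$-null set is null for the measure $|\pi(a)|\,d\mu_A(a)\,dP_C(c)$.

When densities exist, this says that $f_{A,C}(a,c)>0$ at almost every point where $\pi(a)f_C(c)\ne0$. If the condition fails, changing a function on a $P_{A,C}$-null set can change its integral, so no such formula can hold for every representative.

### 4.2 First stage monotonicity

**Assumption 4.2** (Monotonicity and joint exogeneity).

1. $A=\varphi(Z,\eta)$, where $A$ and $\eta$ are scalar, $\varphi$ is measurable, and $\varphi(z,\cdot)$ is strictly increasing for almost every $z$.
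2. $Y(a)=y(a,\nu)$, where $y$ is measurable and $\nu$ takes values in a standard Borel space.
3. $(\nu,\eta)\perp\!\!\!\perp Z\mid U$.

A decreasing first stage is covered by replacing $\eta$ with $-\eta$. Tien's proofs also use the increasing orientation and the representation in part 2. We do not need his conditions on the distribution function of $\eta$.

Part 3 is stronger than his hypothesis, which requires $Y(a)\perp\!\!\!\perp Z\mid U$ and $\eta\perp\!\!\!\perp Z\mid U$ separately. It is the conditional form of the assumption of Imbens and Newey (2009); see also Puli and Ranganath (2019) on the role of joint independence. Section 5 shows that the next two theorems are false under the separate conditions.

**Theorem 2** (Control function). *Let Assumptions 2.1 and 4.2 hold. Put $V:=F_{A|Z}(A\mid Z)$ and $C:=(V,T)$. Then $V=F_{\eta|T}(\eta\mid T)$ and $A\perp\!\!\!\perp\nu\mid C$. In particular, $A\perp\!\!\!\perp Y(a)\mid C$ for every $a$.*

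**Theorem 3** (Identification under monotonicity). *If in addition $(A,C)$ has common support, then for every version of the regression,*
$$
\theta_0=\iint\mathbb E[Y\mid A=a,C=c]\,\pi(a)\,d\mu_A(a)\,dP_C(c). \tag{4.2}
$$

## 5 Example: Separate Exogeneity Does Not Identify the Effect

Let $Z,\eta,\zeta,U$ be independent standard normal variables. Set $W=U$, $T=0$ and $A=Z+\eta$. Consider two outcome models:
$$
Y^{\mathrm I}(a)=\eta\cos Z+\zeta\sin Z,\qquad
Y^{\mathrm{II}}(a)=\eta\cos(a-\eta)+\zeta\sin(a-\eta).
$$
The first formula specifies the joint law of $Z$, $\eta$ and a disturbance that no intervention affects.

Both models satisfy the hypotheses of Tien's Theorems 2 and 3.

- The proxy and index conditions hold because $W=U$ is independent of $Z$.
- The first stage is strictly increasing in $\eta$, which is standard normal given $(Z,U)$.
- Given $(Z,U)$, the variable $Y^{\mathrm I}(a)$ is standard normal, while $Y^{\mathrm{II}}(a)$ is a function of $(\eta,\zeta)$. Hence each is independent of $(Z,U)$.
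- We have $V=\Phi(\eta)$, with $\Phi$ the standard normal distribution function. As $(A,\eta)$ is a nondegenerate normal vector, $(A,V)$ has a positive density on $\mathbb R\times(0,1)$. This gives common support.

Since $A-\eta=Z$, we have $Y^{\mathrm I}(A)=Y^{\mathrm{II}}(A)$, so the models generate the same observations. However,
$$
\mathbb E[Y^{\mathrm I}(a)]=0,\qquad
\mathbb E[Y^{\mathrm{II}}(a)]=\mathbb E[\eta\sin\eta]\,\sin a=e^{-1/2}\sin a .
$$
With Lebesgue base measure and $\pi=\mathbf 1_{[0,1]}$, the two values of $\theta_0$ are $0$ and $e^{-1/2}(1-\cos1)$. No functional of the observed law can equal both. The independence claim of Theorem 2 also fails in the first model, because $\mathbb E[Y^{\mathrm I}(a)\mid A,C]=\eta\cos(A-\eta)$ is not a function of $\eta$ alone.

## 6 Conclusion

Identification with common confounders follows from the orthogonality of one bounded residual, without recovering any latent density. This proves Tien's theorem for the separable model under weaker conditions. For a monotone first stage, the same lemma reduces the problem to the usual control function argument, provided that exogeneity holds jointly for the two disturbances.

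## References

Bahadur, R. R. (1957). On unbiased estimates of uniformly minimum variance. *Sankhyā* 18, 211–224.

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* 15, 377–380.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society B* 41, 1–31.

Florens, J.-P., M. Mouchart and J.-M. Rolin (1990). *Elements of Bayesian Statistics*. Marcel Dekker.

Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 1481–1512.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

Nagasawa, K. (2018). Identification and estimation of partial effects with proxy variables. arXiv:1811.00667, version of October 2020.

Newey, W. K. and J. L. Powell (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

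Puli, A. M. and R. Ranganath (2019). General control functions for causal effect estimation from instrumental variables. arXiv:1907.03451.

Tien, C. (2023). Relaxing instrument exogeneity with common confounders. arXiv:2301.02052, version of August 2023.

## 7 Proofs

### Section 3 proofs

*Proof of Lemma 1.* Define three functions of $Z$:
$$
D:=\mathbb E[X\mid Z]-\mathbb E[X\mid T],\qquad S:=\operatorname{sign}D,\qquad R:=S-\mathbb E[S\mid T].
$$
Under 2.1.3a we have $\mathbb E[R\mid W,T]=0$. Using $W\perp\!\!\!\perp Z\mid U$, it follows that
$$
0=\mathbb E[R\mid W]=\mathbb E\big[\mathbb E[R\mid U]\,\big|\,W\big].
$$
Since $|R|\le2$, bounded completeness gives $\mathbb E[R\mid U]=0$. Under 2.1.3b the same conclusion is immediate from $\mathbb E[R\mid U,T]=0$. In either case,
$$
\mathbb E|D|=\mathbb E[SD]=\mathbb E[RX]=\mathbb E\big[R\,\mathbb E[X\mid U]\big]=0 .
$$
The second equality moves the two conditional expectations from $X$ onto $S$. The third conditions on $(Z,U)$ and uses the hypothesis on $X$. The last conditions on $U$. ∎

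### Section 4.1 proofs

*Proof of Theorem 1.* Lemma 1 with $X=\varepsilon$ gives
$$
\mathbb E[\varepsilon\mid T]=\mathbb E[\varepsilon\mid Z]=\mathbb E[h(A,T)-k_0(A)\mid Z].
$$
The right side is square integrable, so $h-h_0\in\mathcal L_2(A,T)$. The display says that $(h-h_0)(A,T)$ has mean zero given $Z$. It therefore vanishes by Assumption 4.1.2.

Finally, $h_0(a,T)=\mathbb E[Y(a)\mid T]$ for every $a$. Taking expectations and integrating against $\pi\,d\mu_A$ gives (4.1). Fubini's theorem applies because $\mathbb E|h_0(a,T)|\le\mathbb E|Y(a)|$. ∎

### Section 4.2 proofs

*Proof of Theorem 2.* By (3.1), $(\nu,\eta)\perp\!\!\!\perp Z\mid T$. Write $F_t$ for the distribution function of $\eta$ given $T=t$. For almost every $z$ and all $x$, strict monotonicity gives
$$
F_{A|Z}(\varphi(z,x)\mid z)=\Pr(\eta\le x\mid Z=z)=F_{\tau(z)}(x).
$$
Hence $V=F_T(\eta)$.

Conversely, $\eta=\inf\{q\in\mathbb Q:F_T(q)\ge V\}$ almost surely. Indeed, equality can fail only if $q<\eta$ and $F_T(q)=F_T(\eta)$ for some rational $q$. For each $q$ this event is null, since $F_t$ assigns no mass to the interval $\{x>q:F_t(x)=F_t(q)\}$. Thus $C$ and $(\eta,T)$ generate the same $\sigma$-field up to null sets.

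By the weak union rule (Dawid, 1979), $(\nu,\eta)\perp\!\!\!\perp Z\mid T$ implies $\nu\perp\!\!\!\perp Z\mid(\eta,T)$. As $A$ is a function of $(Z,\eta)$, we obtain $\nu\perp\!\!\!\perp A\mid(\eta,T)$, and so $\nu\perp\!\!\!\perp A\mid C$. ∎

*Proof of Theorem 3.* Put
$$
m_0(a,c):=\int y(a,n)\,dP_{\nu\mid C=c}(n),
$$
with value zero where the integral does not converge absolutely. By Theorem 2, the law of $\nu$ given $(A,C)$ equals its law given $C$. Hence $m_0(A,C)=\mathbb E[Y\mid A,C]$. Also, $m_0(a,C)=\mathbb E[Y(a)\mid C]$ whenever $Y(a)$ is integrable. Fubini's theorem now gives (4.2) for the version $m_0$, as in the proof of Theorem 1. Any other version differs from $m_0$ on a $P_{A,C}$-null set, which by common support does not affect the integral. ∎
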